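# Projected Posteriors as Bayesian Posteriors: A Proof by Reweighting the Prior

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A parameter constraint can be imposed after the fact, by moving each posterior draw to the nearest admissible point. The main theorem of Patra & Dunson (2018) asserts that the resulting distribution is itself the posterior of a data-dependent prior on the constrained space. We obtain this prior from a single identity: weight the original prior by the likelihood ratio between a point and its projection, and then project. The construction needs no density for the projected posterior and no dominating measure on the constrained space. It works when the weight is integrable, and otherwise no proper prior exists. Two examples show that the theorem as first printed, which omits this condition, is false. Our statement covers every case in which its conclusion holds, and contains the corrected version of Astfalck et al. (2026). Pointwise bounds on the weight verify the condition for Gaussian means under convex constraints, with the matching norm, and for positive continuous likelihoods on Stiefel manifolds.

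*Some key words:* Data-dependent prior; Likelihood ratio; Metric projection; Parameter constraint; Pushforward measure.

## 1. INTRODUCTION

Parameters are often known to be positive, ordered or orthonormal, and building such knowledge into a prior can make computation difficult. Projecting draws from an unconstrained posterior is a convenient substitute. It was used for order restrictions by Dunson & Neelon (2003) and for monotone regression by Lin & Dunson (2014), who also interpreted it through a data-dependent prior. Patra & Dunson (2018) formulated the method in general spaces. Their central claim, Theorem 1 of that paper, is that the projected posterior arises from Bayes' rule for some prior on the constrained space.

The existing proofs work backwards from the projected posterior. That measure typically charges the boundary of the constraint, so one first supplies a σ-finite reference measure under which it has a density. One then divides this density by the likelihood, normalizes, and substitutes the quotient into Bayes' formula. The most recent treatment we know, Astfalck et al. (2026, Lemma 1 and Theorem 3), takes this route and adds the hypotheses that the likelihood is positive and the normalizing constant is finite. Everink et al. (2022) carry out the division face by face for Gaussian posteriors projected onto polyhedra.

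Here we work forwards from the original prior. If $L$ is the likelihood and $T$ the projection, give the point $\theta$ the weight $w(\theta)=L(\theta)/L(T\theta)$ before moving it to $T\theta$. Bayes' rule then multiplies its mass by $L(T\theta)$, and

$$
L(T\theta)\,w(\theta)=L(\theta).
$$

Each point therefore arrives with the mass it would have had if we had updated first and projected afterwards. Integrating this identity proves the theorem.

The cancellation itself is not new. It underlies the earlier proofs, the inverse Bayes formula (Ng & Tong, 2011) and the harmonic mean identity (Newton & Raftery, 1994), and our prior is the same measure as that of Astfalck et al. (2026). Their proof is already short, so the saving in length is modest. The simplification is that the reference measure, the density lemma and the substitution into Bayes' formula are replaced by one change of variables. Moreover, the hypothesis can now be checked, and the prior written down, without computing the projected posterior. Proofs are collected in Section 6.

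## 2. THEORY

### 2.1. Setting and notation

Let $\Theta$ be a measurable parameter space, $\tilde\Theta\subset\Theta$ the constrained space, and $T:\Theta\to\tilde\Theta$ a measurable map. When $\Theta$ is normed and $T\theta$ is a nearest point of $\tilde\Theta$ to $\theta$ for every $\theta$, we call $T$ a metric projection. Theorem 1 does not need this property.

Fix the data $X^{(n)}$ and write $L(\theta)=p_\theta(X^{(n)})\in[0,\infty)$ for the likelihood, assumed measurable. Let $\Pi$ be a prior on $\Theta$, possibly improper, with $0<m=\int L\,d\Pi<\infty$. The projected posterior is

$$
Q(B)=\frac1m\int_{T^{-1}B}L\,d\Pi \tag{1}
$$

for measurable $B\subset\tilde\Theta$. By Bayes' rule, a prior $\nu$ on $\tilde\Theta$ has posterior $Q$ precisely when there is a constant $0<c<\infty$ such that

$$
\int_B L\,d\nu=c\,Q(B)\quad\text{for all }B. \tag{2}
$$

As in the earlier work, $\nu$ may depend on the data. Define

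$$
w(\theta)=\frac{L(\theta)}{L(T\theta)},\qquad Z=\int w\,d\Pi,
$$

with $0/0=0$ and $a/0=\infty$ for $a>0$. Since $\{w>0\}=\{L>0\}$ and $m>0$, we have $Z>0$.

### 2.2. A prior on the constrained space

**Theorem 1.** *The projected posterior $Q$ is the posterior of a proper prior on $\tilde\Theta$ if and only if $Z<\infty$. In that case one such prior is*

$$
\nu(B)=\frac1Z\int_{T^{-1}B}w\,d\Pi. \tag{3}
$$

*If, in addition, $Q$ has a density with respect to a σ-finite measure $\mu$, then so does $\nu$, and the posterior density under $\nu$ equals that of $Q$ almost everywhere with respect to $\mu$.*

The last sentence is the conclusion of Patra & Dunson (2018, Theorem 1). To compare hypotheses with the later version, integrate $1/L$ against (1), which gives

$$
Z=m\int L^{-1}\,dQ \tag{4}
$$

as an identity in $(0,\infty]$. Astfalck et al. (2026, Theorem 3) assume that the integral on the right is finite, so Theorem 1 contains their result.

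### 2.3. Necessity of the integrability condition

The only assumption in Patra & Dunson (2018, Theorem 1) is that $Q$ has a density with respect to some σ-finite measure. This always holds, since one may take $\mu=Q$. The following examples show that it is not sufficient, even for Euclidean projection onto a closed convex set.

**Example 1.** Let $\Theta=\mathbb R$, $\tilde\Theta=[0,\infty)$ and $\Pi=N(0,1)$. Observe one success in a Bernoulli trial with success probability $\theta^2/(1+\theta^2)$. The unconstrained posterior is continuous and symmetric, so $Q(\{0\})=1/2$. But $L(0)=0$, so (2) fails at $B=\{0\}$ for every prior, proper or not.

**Example 2.** Let $\Theta=\mathbb R^2$, $\tilde\Theta=\{\theta:\theta_2\ge0\}$ and $\Pi=N_2(0,I)$, and observe $x$ from $N(2\theta_1+\theta_2,1)$. For $\theta_2<0$ we have $T\theta=(\theta_1,0)$ and $w(\theta)=\exp\{\theta_2(x-2\theta_1)-\theta_2^2/2\}$, while $w=1$ elsewhere. Integrating first over $\theta_1$ gives

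$$
Z=\frac12+\frac1{\sqrt{2\pi}}\int_{-\infty}^0\exp(xt+t^2)\,dt=\infty .
$$

Although the likelihood is strictly positive, there is no value of $x$ for which a proper prior yields $Q$.

## 3. CLOSED CONVEX CONSTRAINTS

### 3.1. Transfer of concentration rates

For completeness we also prove the rate results of Patra & Dunson (2018). We claim no new argument in this subsection. The following classical fact ensures that (1) is defined under their assumptions.

**Lemma 1.** *The metric projection onto a nonempty closed convex subset of a uniformly convex Banach space exists, is unique and is continuous.*

Write $\Pi_n$ and $Q_n$ for the unconstrained and projected posteriors given $X^{(n)}$. Let $d$ be a measurable semimetric such that $C^{-1}\|\theta-\theta'\|\le d(\theta,\theta')\le C\|\theta-\theta'\|$ for a constant $C\ge1$. We say that $\Pi_n$ concentrates at $\theta_0$ with rate $\epsilon_n$ if $\Pi_n\{d(\cdot,\theta_0)>M_n\epsilon_n\}\to0$ almost surely for every $M_n\to\infty$.

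**Theorem 2.** *Let $T$ be a measurable metric projection. Suppose either that $\theta_0\in\tilde\Theta$, or that $\Theta$ is a Hilbert space and $\tilde\Theta$ is closed and convex. If $\Pi_n$ concentrates at $\theta_0$ with rate $\epsilon_n$, then $Q_n$ concentrates at $T\theta_0$ with rate $\epsilon_n$.*

This contains Theorems 2, 3 and 5 of Patra & Dunson (2018). The first case rests on the bound $\|T\theta-\theta_0\|\le2\|\theta-\theta_0\|$, which they use for Stiefel manifolds; see also Chakraborty & Ghosal (2021) and Astfalck et al. (2026).

The original Banach space proof uses this bound without the factor 2, which is not valid in general. In $\mathbb R^2$ with the $\ell_3$ norm, take $\tilde\Theta=\{(t,4t):t\in\mathbb R\}$, $\theta_0=0$ and $\theta=(3,3)$. The strictly convex function $|3-t|^3+|3-4t|^3$ has zero derivative at $t=1$, so $T\theta=(1,4)$ and $\|T\theta\|^3=65>54=\|\theta\|^3$.

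### 3.2. Gaussian means

The failure in Example 2 cannot occur for a Gaussian mean when the norm matches the likelihood.

**Corollary 1.** *Let $X_1,\ldots,X_n$ be independent $N_k(\theta,\Sigma)$ with $\Sigma$ known and positive definite, and let $\bar x$ be the sample mean. Let $T$ be the metric projection onto a nonempty closed convex set in the norm $\|v\|^2=v^{\mathrm T}\Sigma^{-1}v$. For every proper prior $\Pi$,*

$$
Z\le\exp\left(n\|\bar x-T\bar x\|^2/2\right),
$$

*so $Q$ is the posterior of the proper prior (3).*

For an interval $\tilde\Theta=[a,b]$ with $a<b$, formula (3) reads

$$
\nu\ \propto\ \frac{\int_{(-\infty,a]}L\,d\Pi}{L(a)}\,\delta_a+\Pi|_{(a,b)}+\frac{\int_{[b,\infty)}L\,d\Pi}{L(b)}\,\delta_b ,
$$

where the term for an infinite endpoint is omitted. Patra & Dunson (2018, Sections 3.2 and 8.3) find a prior of this form for Gaussian $\Pi$ by postulating a mixture and solving for its weights. Here it is immediate for any proper $\Pi$.

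## 4. STIEFEL MANIFOLDS AND OTHER NONCONVEX CONSTRAINTS

Without convexity, it is enough to control the likelihood on the boundary of $\tilde\Theta$ in $\Theta$.

**Corollary 2.** *Let $T$ be a measurable metric projection onto a closed subset $\tilde\Theta$ of a normed space, and let $\Pi$ be proper. If $L\ge\beta>0$ on the boundary of $\tilde\Theta$, then $Z\le1+m/\beta$, so $Q$ is the posterior of the proper prior (3).*

The Stiefel manifold $\{\theta\in\mathbb R^{k\times p}:\theta^{\mathrm T}\theta=I_p\}$ is compact. Corollary 2 therefore applies to it for every positive continuous likelihood and every measurable choice of nearest point.

## 5. SUMMARY & OPEN QUESTIONS

Updating and then projecting gives the same distribution as reweighting, projecting and then updating. A projected posterior comes from a proper prior exactly when the weight $L(\theta)/L(T\theta)$ is integrable. Example 2 and Corollary 1 suggest asking, beyond the Gaussian case, which pairings of likelihood and distance keep this weight bounded.

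## 6. SUPPLEMENTARY MATERIAL

### 6.1. The prior on the constrained space

*Proof of Theorem 1.* Suppose $Z<\infty$. Then (3) is a probability measure. Also $w$ is finite $\Pi$-almost everywhere, and wherever it is finite we have $L(T\theta)w(\theta)=L(\theta)$. Hence

$$
\int_B L\,d\nu=\frac1Z\int_{T^{-1}B}L(T\theta)\,w(\theta)\,d\Pi(\theta)=\frac mZ\,Q(B),
$$

which is (2).

Conversely, let a proper prior $\rho$ satisfy (2). Then $Q(L=0)=0$, and (4) gives $Z=(m/c)\,\rho(L>0)<\infty$.

For the statement about densities, (1) and (3) have the same null sets because $\{w>0\}=\{L>0\}$. Thus $Q\ll\mu$ implies $\nu\ll\mu$, and $\nu$ has a density by the Radon–Nikodym theorem. The two posterior densities represent the same measure, so they agree almost everywhere. ∎

### 6.2. Concentration rates

*Proof of Lemma 1.* Fix $\theta$ and let $\delta$ be its distance from $\tilde\Theta$. Every sequence $z_k\in\tilde\Theta$ with $\|\theta-z_k\|\to\delta$ is Cauchy. This is clear if $\delta=0$. If $\delta>0$, it follows from uniform convexity, because $\|\theta-(z_j+z_k)/2\|\ge\delta$.

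The limit of such a sequence is a nearest point. A sequence alternating between two nearest points shows that they coincide. Finally, if $\theta_k\to\theta$, then $\|\theta-T\theta_k\|\le\delta+2\|\theta-\theta_k\|$, so $T\theta_k$ is such a sequence and converges to $T\theta$. ∎

For a closed convex set in a Hilbert space we will also use

$$
\langle\theta-T\theta,\,z-T\theta\rangle\le0\qquad(z\in\tilde\Theta), \tag{S1}
$$

taking real parts in the complex case. This holds because $\|\theta-T\theta-t(z-T\theta)\|^2$ is minimized over $t\in[0,1]$ at $t=0$, so its derivative there is nonnegative.

*Proof of Theorem 2.* If $\theta_0\in\tilde\Theta$, then $T\theta_0=\theta_0$ and

$$
\|T\theta-T\theta_0\|\le\|T\theta-\theta\|+\|\theta-\theta_0\|\le2\|\theta-\theta_0\|.
$$

In the Hilbert case, adding (S1) for the pairs $(\theta,T\theta_0)$ and $(\theta_0,T\theta)$ gives $\|T\theta-T\theta_0\|^2\le\langle\theta-\theta_0,T\theta-T\theta_0\rangle$, so $\|T\theta-T\theta_0\|\le\|\theta-\theta_0\|$. In either case $d(T\theta,T\theta_0)\le2C^2d(\theta,\theta_0)$. Therefore, almost surely,

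$$
Q_n\{d(\cdot,T\theta_0)>M_n\epsilon_n\}\le\Pi_n\{d(\cdot,\theta_0)>M_n\epsilon_n/(2C^2)\}\to0 .\qquad∎
$$

### 6.3. Bounds on the weight

*Proof of Corollary 1.* Put $r=\theta-T\theta$ and $s=\bar x-T\bar x$. Since $L(\theta)\propto\exp(-n\|\theta-\bar x\|^2/2)$,

$$
\frac2n\log w(\theta)=\|T\theta-\bar x\|^2-\|\theta-\bar x\|^2=2\langle r,\bar x-T\theta\rangle-\|r\|^2\le2\langle r,s\rangle-\|r\|^2\le\|s\|^2 .
$$

The first inequality is (S1) with $z=T\bar x$, and the second is $\|r-s\|^2\ge0$. Exponentiate, integrate against $\Pi$ and apply Theorem 1. ∎

*Proof of Corollary 2.* On $\tilde\Theta$ we have $T\theta=\theta$, so $w\le1$. If $\theta\notin\tilde\Theta$, then $T\theta$ lies on the boundary, since from an interior point one could move towards $\theta$ while staying in $\tilde\Theta$. For such $\theta$ we have $w(\theta)\le L(\theta)/\beta$. Hence $w\le1+L/\beta$ everywhere. Integrate against $\Pi$ and apply Theorem 1. ∎
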